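# The Resolution Limit of CAST

Claude

*Autonomous unpublished manuscript*

## Abstract

The clustering heuristic CAST of Ben-Dor, Shamir and Yakhini is told neither the number nor the sizes of the clusters. We ask how small a cluster it can detect. The input is a corrupted clique graph on $n$ vertices, with fixed edge probabilities $p$ inside clusters and $q$ between them, $0<q<p<1$. The affinity threshold is a constant $t\in(q,p)$, ties are broken at random, the optional post-processing is omitted, and no cluster is larger than $n/(\log n)^{\omega(1)}$.

Under these assumptions we find a sharp threshold, including its leading constant. It is governed by an explicit number $d^*$, independent of $t$, of order $\sqrt{\log n}\,\exp\sqrt{2\log(p/q)\log n}$. With $d$ equal clusters of size at least $\log^2 n$, the Jaccard coefficient of the output tends to $1$ if $d\le(1-\varepsilon)d^*$ and to $0$ if $d\ge(1+\varepsilon)d^*$. A single cluster among unclustered genes has threshold size $n/d^*$. Both statements follow from a criterion for unequal sizes.

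## 1 Introduction

An expression experiment may contain a few large groups of co-regulated genes, many small ones, and many genes that belong to no group. When a clustering program does not report a group, the user needs to know whether it could have done so.

Ben-Dor, Shamir and Yakhini [1] modeled similarity data as a disjoint union of cliques corrupted by independent errors. They analyzed one algorithm for this model, and used a second, the Cluster Affinity Search Technique (CAST), on biological data. CAST grows one cluster at a time by adding vertices of high affinity and removing vertices of low affinity. It was supported by experiments, and guarantees for it were left open because its decisions reuse the same edges.

We ask for the *resolution limit* of CAST: what share of the unassigned genes must a cluster hold in order to be found? For constant noise, a constant affinity threshold, random tie-breaking, and clusters of size at most $n/(\log n)^{\omega(1)}$, the answer is $(1+o(1))/d^*$, where

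$$d^*=\frac{e\,T}{M}\,\rho^{M-1/2},\qquad \rho=\frac pq,\quad T=\frac{\log n}{\log(1/q)},\quad M=\sqrt{\frac{2\log n}{\log\rho}}. \tag{1}$$

Thus $d^*$ exceeds every power of $\log n$ and is smaller than every power of $n$. Theorem 2.4 gives the precise statement.

The intuition is as follows. In its first $T$ steps or so, CAST builds a clique. If this clique has $h$ vertices from some true cluster, the odds that the next vertex comes from that cluster are multiplied by $\rho^h$. This is an urn with exponential reinforcement (cf. [4]). In rare cases one cluster takes over before the clique stage ends. In the other cases CAST outputs a spurious cluster of logarithmic size, and these genes are lost. The limit is reached when the data run out before the rare event happens.

Several algorithms recover clusters of size $\sqrt n\,\mathrm{polylog}(n)$ in this model [14, 16], so at a fixed threshold CAST is far from optimal. Local search has been analyzed for planted bisection by Carson and Impagliazzo [3]. For a planted clique, Jerrum [13] and Chen, Mossel and Zadik [5] proved lower bounds for the Metropolis process.

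The closest work we know is that of Gheissari, Jagannath and Xu [6]. They study gradient descent on essentially the potential used in Proposition 2.2, for a clique planted in $G(n,1/2)$. Started from the whole vertex set, it finds cliques of size $C\sqrt n$. Started from the empty set, it fails for size $n^a$, for every $a<1$. Their move rule and model differ somewhat from ours, and their negative result concerns a single descent. Here we locate a threshold from both sides, to within a factor $1+o(1)$, for a process that makes nearly linearly many dependent descents. We handle the dependence with correlation arguments of the kind used for Janson's inequality [2, 15] and the local lemma [8].

Section 2 gives the definitions, a worst-case time bound and the main theorem. Section 3 treats large open clusters, Section 4 a single round, and Section 5 the whole run. Section 6 applies the theorem to two cluster structures.

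## 2 The Model and the Algorithm

All logarithms are natural, and $D(a\|b)$ is the relative entropy between Bernoulli distributions. We write *whp* for "with probability $1-o(1)$".

### 2.1 The Probabilistic Model

**Definition 2.1:** Fix $0<q<p<1$. The $n$ vertices are partitioned into *true clusters* $V_1,\dots,V_d$ of sizes $k_1\ge\dots\ge k_d\ge1$. A vertex $v\in V_j$ has *color* $c(v)=j$. Independently, each pair is an edge with probability $p$ if its ends have the same color, and with probability $q$ otherwise. The similarity $S(u,v)$ is $1$ if $u=v$ or $uv$ is an edge, and $0$ otherwise. ∎

The model of [1] is the case $p=1-\alpha$, $q=\alpha$, and the simulations there use $t=1/2$.

### 2.2 The Algorithm

Let $U$ be the set of vertices not yet output. A *round* of CAST starts with $C=\emptyset$. The *affinity* of $v$ is $a(v)=a(v,C)=\sum_{u\in C}S(u,v)$. The round alternates between two loops.

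- **ADD:** while some $v\in U\setminus C$ has $a(v)\ge t|C|$, add to $C$ such a vertex of maximum affinity.
- **REMOVE:** while some $v\in C$ has $a(v)<t|C|$, remove from $C$ such a vertex of minimum affinity.

When neither loop applies, the round *closes*: $C$ is output and deleted from $U$. Ties are broken uniformly at random. We omit the optional post-processing of [1], which moves vertices between finished clusters.

A *move* is one addition or removal. The energy argument familiar from Hopfield networks [12] bounds the number of moves, thanks to the unit diagonal.

**Proposition 2.2:** *Let $S$ be any symmetric matrix with entries in $[0,1]$ and unit diagonal, and let $0\le t<1$. After $r$ moves of a round, $|C|\ge\sqrt r$. Hence CAST halts after $O(n^3)$ arithmetic operations.*

**Proof:** Put $\Phi(C)=\frac12\sum_{u,v\in C}(S(u,v)-t)$. Adding $v$ raises $\Phi$ by $a(v)-t|C|+\frac{1-t}2$. Removing $v$ raises it by $t|C|-a(v)+\frac{1-t}2$. So after $r$ moves,

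$$(1-t)r/2\le\Phi(C)\le(1-t)|C|^2/2. \tag{2}$$

The outputs are disjoint, so there are at most $n^2$ moves in all. Each costs $O(n)$. ∎

### 2.3 The Resolution Limit

Fix $t\in(q,p)$ and $\varepsilon\in(0,1)$, and put $n_j=k_j+\dots+k_d$.

**Definition 2.3:**

(i) $V_i$ is *visible* if $k_j/n_j\ge(1+\varepsilon)/d^*$ for all $j\le i$. It is *hidden* if $k_j/n_j\le(1-\varepsilon)/d^*$ for some $j\le i$.

(ii) $V_i$ is *recovered* if CAST outputs a subset of $V_i$ of size $(1-o(1))k_i$. It is *shattered* if all but $o(k_i)$ of its vertices lie in output clusters of size $O(\log n)$. ∎

**Theorem 2.4:** *Fix $0<q<t<p<1$ and $\varepsilon\in(0,1)$, and assume $k_1\le n/(\log n)^{\omega(1)}$.*

*(a) Whp, the visible clusters that are not recovered contain $o(n)$ vertices altogether.*

*(b) Suppose the hidden clusters contain at least $\varepsilon n$ vertices. Then whp every visible cluster is recovered, and any given hidden cluster is shattered whp.*

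*All error terms are uniform over the clusters.*

From now on we make the assumptions of the theorem, and set

$$\theta=p-q,\qquad m=\lceil\log^{2/3}n\rceil,\qquad L=\lceil\log^6n\rceil,\qquad \Lambda=2L\log^2n,$$

$$\pi=\frac{\exp(\log^{3/4}n)}{n},\qquad \bar x=\max\Big(\frac{k_1}n,\frac1{d^*}\Big)\log n,\qquad \vartheta=\sqrt{\bar x}.$$

Note that $\pi=n^{-1+o(1)}$. Also, $\vartheta\ge n^{-o(1)}$, and $\vartheta$ is smaller than every negative power of $\log n$. The symbol $\Gamma$ stands for a factor $\exp(O((\log\log n)^2))$. We write $U_j=U\cap V_j$, $N=|U|$, $N_j=|U_j|$, and call $x_j=N_j/N$ the *share* of color $j$.

The chance that a color takes over a round will be expressed through

$$\varphi(y)=\min_{g=0,1,2,\dots}\frac{y^g\rho^{g(g-1)/2}}{g!}.$$

**Lemma 2.5:** *(i) As $y\to0$, the minimum is attained at $g\sim\log(1/y)/\log\rho$, and $\log\varphi(y)\sim-\log^2(1/y)/(2\log\rho)$.*

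*(ii) For fixed $\lambda>0$, $\ \log\varphi(\lambda T/d^*)=-\log n+M\log\lambda+O(\log M)$.*

**Proof:** The ratio of consecutive terms is $y\rho^g/(g+1)$, which gives (i). For $y=\lambda T/d^*=\lambda M\rho^{1/2-M}/e$, this ratio crosses $1$ at $g=M+O(1)$. By Stirling's formula, the logarithm of the $g$-th term there is

$$g\log\lambda+g\log(M/g)+\tfrac12(g-M)^2\log\rho-\tfrac12M^2\log\rho+O(\log M).$$

Finally, $\frac12M^2\log\rho=\log n$. ∎

## 3 Large Open Clusters

Since $\theta>t-q$, we can fix $\gamma>0$ with

$$5\gamma\le\min(t-q,\,p-t),\qquad \sqrt{\theta(t-q-3\gamma)}\ge t-q+4\gamma.$$

Let $K=64/\gamma^3$.

**Lemma 3.1:** *Whp, for every set $C$ with $|C|\ge K\log n$, at most $\gamma K\log n$ "exceptional" vertices $v$ violate*

$$\big|\,a(v,C)-q|C|-\theta|C\cap V_{c(v)}|\,\big|\le\gamma|C|.$$

**Proof:** Otherwise there is a set $W$ of $\lceil\frac12\gamma K\log n\rceil$ vertices that deviate in the same direction. Then $\sum_{v\in W}a(v,C)$ is at least $\gamma|W||C|/2$ away from its mean. Up to a constant, it is a sum of at most $|W||C|$ independent terms with values in $[0,2]$. By Hoeffding's inequality [11], the probability is at most $2\exp(-\gamma^2|W||C|/8)\le2n^{-4|C|}$. There are at most $n^{2|C|}$ pairs $(C,W)$ of given sizes. ∎

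Assume the conclusion of Lemma 3.1. Let $C$ occur during a round, with $|C|\ge K\log n$, and put $y_j=|C\cap V_j|/|C|$. By (2), $\sum_{v\in C}a(v)\ge t|C|^2$. Therefore

$$\theta\sum_jy_j^2\ge t-q-2\gamma,\qquad\text{and in particular}\quad\max_jy_j\ge3\gamma. \tag{3}$$

Call $U_j$ *typical* if $N_j\ge\sqrt n$ and, for all $v\in U$, the affinity $a(v,U_j)$ is within $\gamma N_j$ of $pN_j$ when $v\in U_j$, and within $\gamma N_j$ of $qN_j$ otherwise.

**Lemma 3.2:** *Assume the conclusion of Lemma 3.1, and let $U_j$ be typical. Suppose that a round either closes with $|C|\ge K\log n$ or completes its $L$-th move, and that at this moment every color other than $j$ has fewer than $m$ vertices in $C$. Then the round outputs $U_j$.*

**Proof:** Call $C$ *dominated* if $|C|\ge K\log n$ and $y_i\le\gamma$ for all $i\ne j$. For a dominated set occurring in the round, (3) gives $\theta y_j^2\ge t-q-3\gamma$, so $\theta y_j\ge t-q+4\gamma$. Hence non-exceptional vertices of color $j$ have affinity at least $(t+3\gamma)|C|$. All other non-exceptional vertices have affinity at most $(t-3\gamma)|C|$.

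If the round closes at a dominated set, that set therefore differs from $U_j$ in $O(\log n)$ vertices. By typicality, the vertices with $a(v)\ge t|C|$ are then exactly those of $U_j$, so $C=U_j$. This settles the first case.

In the second case, $|C|\ge\log^3n$ from the $L$-th move on, by Proposition 2.2. Cut the rest of the round into epochs. An epoch that starts at $C_0$ ends as soon as $|C\triangle C_0|\ge\gamma|C_0|$.

Suppose $C_0$ is dominated. Before each move of the epoch, $a(v)-t|C|$ is within $\gamma|C_0|$ of its value at $C_0$. So only vertices exceptional for $C_0$ can leave with color $j$, or enter with another color. In particular, each other color gains at most $\gamma K\log n$ members during the epoch.

If the epoch is completed, then $Z=|C\cap V_j|-|C\setminus V_j|$ grows by at least

$$\gamma|C_0|-2\gamma K\log n\ge\tfrac\gamma2\max(|Z|,1).$$

Since $|Z|\le n$, there are only $O(\log n)$ such epochs. By induction, every other color has $O(\log^2n)$ members at all times. Thus $C$ stays dominated until the round closes. ∎

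## 4 A Single Round

### 4.1 The Monitored Run

We follow CAST while revealing as little of the graph as possible. The colors are known to the analysis. A color is *large* if $k_j\ge n/(d^*)^2$, and *small* otherwise.

**Tests.** A *test* is one evaluation of the ADD condition. In each test every vertex gets an independent uniform variable $\xi\in(0,1)$, and its *score* is $a(v)+\xi$. The vertex of $U\setminus C$ with the highest score *wins*, that is, is added, provided that its score exceeds $\lceil t|C|\rceil$. Ties in REMOVE use further independent variables. A failed test is followed by a removal or by closing, so $L$ moves involve at most $2L$ tests.

**Transcripts.** A vertex is *touched* once it has been added in the current round, even if it is later removed. Let $Q$ be the set of touched vertices and $h_j=|Q\cap V_j|$. The *transcript* records the moves, the adjacencies inside $Q$, and the tie-breaking variables of the vertices of $Q$.

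The *profile* of an untouched vertex consists of its adjacencies to $Q$ and its own variables $\xi$ in this round. Let $\mu_j$ be the unconditioned product law of a profile of color $j$. Let $\mu_0$ be this law for a color with no touched vertex. Then $d\mu_j/d\mu_0\le\rho^{h_j}$.

**Levels.** We maintain a set $A$ of excluded profiles, initially empty. At each test, define the *floor* $F$ by

$$\sum_{v\in U\setminus Q}\mu_{c(v)}(\{\text{score}>F\}\setminus A)=\log^2n.$$

The *level* of the test is the maximum of $F$, $\lceil t|C|\rceil$, and all scores in $U\setminus C$. After the test, we add to $A$ all profiles whose score exceeds the level. The set $A$ is increasing in every coordinate and is determined by the transcript. All that the round reveals about an untouched vertex is that its profile is not in $A$.

**Stopping.** Let $I$ be the bipartite graph that joins each round to the vertices it has touched. A round is stopped and called *spoiled* as soon as one of the following happens.

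- (S1) The level of a test is its floor.
- (S2) A small color reaches $h_j=m$, or two colors do.
- (S3) $I$ contains two distinct cycles of length at most $6$ with a common node.
- (S4) The $L$-th move is completed and all $h_j<m$.

An unspoiled round that closes in fewer than $L$ moves is *short*, and its output is deleted from $U$. An unspoiled round that completes $L$ moves has a unique color $j$ with $h_j\ge m$, and this color is large. We say that $j$ is *captured*. We then delete $U_j$ from $U$ and reveal nothing further.

A *fresh round* on $U$ is such a round performed on an independent sample of the graph, without rule (S3). Its law is denoted $\mathbb P_0$. A round is *rainbow* if its touched vertices have distinct colors. Let $\sigma=\sigma(U)\le L$ be the expected output size of a fresh round, counted as $0$ unless the round is short and rainbow. Let $\zeta$ be the product of $1-\sigma/N$ over all rounds performed so far.

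A *block* is either a large true cluster or the union of all the small ones. The state between two rounds is *admissible* if:

- (A1) $N\ge n/\log n$.
- (A2) Every vertex has been touched in fewer than $n^{0.1}$ rounds.
- (A3) Every uncaptured block $B$ satisfies $\big||B\cap U|-\zeta|B|\big|\le\zeta|B|/\log n+n^{2/3}$.

The *monitored run* performs rounds until one is spoiled or the state is inadmissible. It has at most $n$ rounds.

In an admissible state, $\zeta\ge1/(2\log n)$, all shares are at most $\bar x$, and every uncaptured large color has $N_j\ge n/(3(d^*)^2\log n)$. At any test of the next round, the set $A^+=A\cup\{\text{score}>F\}$ satisfies

$$\sum_{v\in U\setminus Q}\mu_{c(v)}(A^+)\le\Lambda,\qquad \mu_0(A^+)\le\frac{2\Lambda}N,\qquad \mu_j(A^+)\le\pi\quad\text{whenever }N_j>0. \tag{4}$$

Indeed, each test contributes at most $\log^2n$ to the sum. The second bound holds because at least $(1-L\bar x)N$ vertices have untouched colors. The third holds because $\mu_j(A^+)\le\Lambda/(N_j-L)$ for large colors, and $\mu_j\le\rho^m\mu_0$ for small ones.

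### 4.2 Removing the Dependence

For the rest of Section 4, fix a history $H$ of the monitored run that ends in an admissible state. Let $\mathbb P_H$ be the conditional law. A pair is *exposed* if it lies inside the touched set of an earlier round.

The next round is *clean* if no two of its touched vertices are within distance $4$ in the graph $I$ of $H$. A clean round contains no exposed pair and cannot trigger (S3). By (A2), at any moment at most $n^{0.21}$ vertices would make the round unclean if touched.

**Lemma 4.1:** *(i) The density under $\mathbb P_H$ of any transcript of the next round is at most $O(1)$ times its density under $\mathbb P_0$. For clean transcripts the ratio is $1+O(n^{-0.7})$.*

*(ii) If an event $\mathcal B$ is determined by at most $n$ unexposed pairs, then $\mathbb P_H(\mathcal B)\le\exp(n^{0.2})\,\mathbb P(\mathcal B)$.*

**Proof:** For each earlier round, and each vertex that was unassigned but untouched in it, consider the event that its profile lies in that round's final set $A$. Call these the *old events*. Let $\mathbb P'$ be the product measure with all recorded values fixed. Then $\mathbb P_H=\mathbb P'(\cdot\mid\mathcal D)$, where $\mathcal D$ says that no old event occurs.

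Fix a transcript of the next round, with touched set $Q$ and adjacencies $z$ inside $Q$. Put $\mathbb P''=\mathbb P'(\cdot\mid z)$. For $v\in U\setminus Q$, let $A_v$ be the *new event* that the profile of $v$ lies in $A$. All old and new events are increasing. We shall use Harris's inequality [9]: under a product measure, two increasing events are positively correlated, and so are two decreasing events.

Rule (S3) was not triggered before the last vertex of $Q$ was touched. Until then, therefore:

- any two touched sets shared at most two vertices;
- any vertex outside a touched set had at most two exposed pairs into it;
- $Q$ contained at most one previously exposed pair.

The last vertex changes these numbers by $O(1)$. Hence $\mathbb P'$ and $\mathbb P''$ fix only $O(1)$ of the pairs used by any old or new event. By (4), each such event has probability $O(\pi)$ under both measures, and $\sum_v\mathbb P''(A_v)=O(\Lambda)$. A new and an old event share $O(1)$ pairs, so the probability of their intersection is $O(\pi)\,\mathbb P''(A_v)$. Finally, by (A2), each pair is used by at most $2n^{0.1}$ old events.

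Let $\mathcal B$ be determined by $b$ unexposed pairs. Write $\mathcal D=\mathcal D_1\cap\mathcal D_2$, where $\mathcal D_1$ concerns the old events that use one of these pairs. Then $\mathcal B$ is independent of $\mathcal D_2$, and Harris's inequality gives

$$\mathbb P_H(\mathcal B)\le\frac{\mathbb P'(\mathcal B)\,\mathbb P'(\mathcal D_2)}{\mathbb P'(\mathcal D_1)\,\mathbb P'(\mathcal D_2)}\le\mathbb P'(\mathcal B)\exp(O(bn^{0.1}\pi)).$$

This proves (ii). Taking $\mathcal B=z$, with $b\le L^2$, gives $\mathbb P_H(z)\le(1+n^{-0.8})\mathbb P'(z)$. In the other direction,

$$\mathbb P_H(z)\ge\mathbb P'(z)\,\frac{\mathbb P''(\mathcal D_1)\,\mathbb P''(\mathcal D_2)}{\mathbb P'(\mathcal D_2)}=\mathbb P'(z)\,\mathbb P''(\mathcal D_1)\ge(1-n^{-0.8})\,\mathbb P'(z).$$

Moreover, $\mathbb P'(z)/\mathbb P(z)$ is $O(1)$, and equals $1$ for a clean transcript.

Next, order the new events, which use disjoint variables. Let $\beta_v$ be the $\mathbb P''$-probability of $A_v$, given $\mathcal D$ and given that no earlier new event occurs. Harris's inequality gives $\beta_v\le\mathbb P''(A_v)$.

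For a lower bound, let $\mathcal E$ be the part of the conditioning that concerns events sharing no free variable with $A_v$. Let $A'$ range over the remaining old events, of which there are at most $2Ln^{0.1}$. Then

$$\beta_v\ge\mathbb P''(A_v\mid\mathcal E)-\sum_{A'}\mathbb P''(A_v\cap A'\mid\mathcal E)\ge\mathbb P''(A_v)-\sum_{A'}\mathbb P''(A_v\cap A')\ge(1-n^{-0.8})\,\mathbb P''(A_v).$$

Also, $\mathbb P''(A_v)=\mu_{c(v)}(A)$ except for the at most $L^2n^{0.1}$ vertices with an exposed pair into $Q$. Thus

$$\prod_v(1-\beta_v)=(1+O(n^{-0.7}))\prod_v\big(1-\mu_{c(v)}(A)\big).$$

The recorded tie-breaking variables are uniform under both laws. The two densities in (i) are therefore $\mathbb P_H(z)\prod_v(1-\beta_v)$ and $\mathbb P(z)\prod_v(1-\mu_{c(v)}(A))$. ∎

### 4.3 The Next Vertex

**Lemma 4.2:** *Fix a small $\delta>0$, and condition on the transcript of a fresh round up to some test.*

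*(i) The test triggers (S1) with probability at most $\exp(-\log^2n)$. There is a function $f$ on profiles, with $0\le f\le\mathbf 1\{\text{score}>F\}$, such that each untouched $v$ wins with probability $(1+O(\pi))\mu_{c(v)}(f)\le2\pi$.*

*(ii) An untouched vertex of color $j$ wins with probability at most $(1+o(1))x_j\rho^{h_j}$.*

*(iii) In the first $(1-\delta)T$ tests, $v$ wins with probability $(1+O(\pi))\rho^{h_{c(v)}}/\sum_{w\in U\setminus Q}\rho^{h_{c(w)}}$.*

*(iv) There is a constant $\rho_1<\rho$ such that, after the first $(1+\delta)T$ tests, the probability in (ii) is at most $6\Lambda x_j\rho_1^{h_j}$, provided $h_j\le m$.*

**Proof:** (i) The untouched profiles are independent, with laws $\mu_{c(v)}$ conditioned on avoiding $A$. The definition of $F$ gives the first claim.

For the second, condition also on the scores of the touched vertices. Consider a profile outside $A$ whose score $b$ exceeds $F$, $\lceil t|C|\rceil$ and all scores in $Q\setminus C$. On such a profile let

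$$f=\prod_{w\in U\setminus Q}\frac{1-\mu_{c(w)}(A\cup\{\text{score}>b\})}{1-\mu_{c(w)}(A)},$$

and let $f=0$ elsewhere. The probability that $v$ wins is the $\mu_{c(v)}$-integral of $f/(1-\mu_{c(v)}(A\cup\{\text{score}>b\}))$. Apply (4), and average over the touched scores.

(ii) There are $(1-o(1))N$ vertices with untouched colors, so $\mu_0(f)\le(1+o(1))/N$. Also $\mu_j(f)\le\rho^{h_j}\mu_0(f)$.

(iii) If $s=|C|\le(1-\delta)T$, then $\mu_0(\text{score}>s)=q^s>\pi$. By (4), $F>s$. So, unless (S1) occurs, the test is won by a vertex adjacent to all of $C$. By induction we are still in the first ADD loop and $C=Q$. On the support of $f$, the likelihood ratio $d\mu_j/d\mu_0$ is exactly $\rho^{h_j}$.

(iv) Let $t'=(1+t)/2$. Since $D(t'\|q)<\log(1/q)$ and $\delta$ is small, for $s\le(1+\delta)T$ we have

$$\mu_0(a\ge t's)\ge\exp(-sD(t'\|q)-o(T))>\pi.$$

So in an unspoiled round each of the first $(1+\delta)T$ tests adds a vertex of affinity at least $t's$. As in (iii), the first $(1-\delta/8)T$ of these vertices form a clique. Summing the increments of $\Phi$ over the clique and over $T\le s<(1+\delta)T$ gives

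$$\Phi\ge\tfrac{1-t}2\,T^2\big((1-\delta/8)^2+\delta-o(1)\big).$$

Since $\Phi$ never decreases, (2) shows that $s\ge(1+\delta/4)T$ at all later tests. We can therefore fix $\kappa>0$ such that at these tests

$$\mu_0(a>(1-\kappa)s)\le\exp(-sD(1-\kappa\|q))\le n^{-1-\delta/8}.$$

Let $Z$ count the neighbors of a vertex in $C\cap V_j$. The likelihood ratio of its adjacencies to $C$ is at most $\rho^Z$. Under $\mu_0$, given the affinity $a$, the variable $Z$ is hypergeometric. Hoeffding's comparison of sampling with and without replacement [11, Theorem 4] gives $\mathbb E\rho^Z\le(1+(\rho-1)a/s)^{h_j}$. Put $\rho_1=1+(\rho-1)(1-\kappa)$. Then

$$\mu_j(\text{score}>F)\le\rho_1^{h_j}\,\frac{2\Lambda}N+\rho^mn^{-1-\delta/8}\le\frac{3\Lambda\rho_1^{h_j}}N.$$

Now apply (i). ∎

In particular, a fresh round is unclean with probability at most $2L\cdot n^{0.21}\cdot2\pi\le n^{-0.7}$.

### 4.4 The Probability of a Takeover

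**Lemma 4.3:** *Fix $\delta>0$. Let $(d^*)^{-2}\le x\le\bar x$ and $\Psi=\Gamma\varphi((1+\delta)xT)$. Under $\mathbb P_H$, a color $j$ with $x_j\le x$ reaches $h_j=m$ with probability at most $(x_j/x)\Psi$. Two such colors $i\neq j$ both do so with probability at most $(x_ix_j/x^2)\Psi^2$.*

**Proof:** By Lemma 4.1 it suffices to consider a fresh round. We may assume that $\delta$ is small, since $\varphi$ is increasing. Let $g$ attain the minimum in $\varphi((1+\delta)xT)$. By Lemma 2.5, $1\le g\le m$.

Put $T_1=(1+\delta/2)T$. We sum over the tests at which the first $g$ vertices of color $j$ are touched, according to the number $b$ of these tests that are among the first $T_1$. By Lemma 4.2(ii) and (iv), the probability is at most

$$\sum_{b=0}^g\frac{T_1^b}{b!}\prod_{h<b}\big((1+o(1))x_j\rho^h\big)\prod_{b\le h<g}\big(12L\Lambda x_j\rho_1^h\big).$$

Since $T_1^b/b!\le T_1^g/g!$, this is at most

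$$\frac{((1+\delta)x_jT)^g\rho^{g(g-1)/2}}{g!}\cdot(g+1)\prod_{h\ge0}\max\big(1,\,12L\Lambda(\rho_1/\rho)^h\big).$$

The last product has $O(\log\log n)$ factors different from $1$, each of them polylogarithmic. Also $x_j^g\le(x_j/x)x^g$. This proves the first bound.

The estimates of Lemma 4.2 hold whatever the other colors have done. So for two colors the corresponding sum is at most the product of the two sums. ∎

**Lemma 4.4:** *Fix $\delta\in(0,1)$. Under $\mathbb P_H$, a large color $j$ with $x_j\ge(d^*)^{-2}$ is captured with probability at least $\varphi((1-\delta)x_jT)/\Gamma$.*

**Proof:** By Lemma 4.1 it suffices to bound the probability of a clean capture in a fresh round. We prove the bound with $4\delta$ in place of $\delta$, for small $\delta$. We consider only clean rounds in which every color other than $j$ is touched at most once.

Put $u=x_j\rho^{h_j}$. By Lemma 4.2(iii), each of the first $(1-\delta)T$ tests continues such a round with a vertex of color $j$ with probability $(1+O(T\bar x))u/(1+u)$. It continues it with a vertex of another color with probability $(1+O(T\bar x))/(1+u)$. The error factors multiply to $1+o(1)$.

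Let $g=O(\sqrt{\log n})$ be the largest integer with $x_j\rho^g\le1/T$, and let $T_0=\lfloor(1-3\delta)T\rfloor$. We require three stages.

1. *Color $j$ wins exactly $g$ of the first $T_0$ tests.* Here $u\le1/T$ throughout, so the probability is at least
$$\frac13\binom{T_0}g x_j^g\rho^{g(g-1)/2}\ge\frac13\,\varphi((1-4\delta)x_jT).$$

2. *Color $j$ wins all further tests up to test $\lfloor(1-\delta)T\rfloor$.* The conditional probability is at least $(1-o(1))\prod_{i\ge0}(1+T\rho^{1-i})^{-1}\ge1/\Gamma$.

3. *Color $j$ wins all further tests up to test $L$.* We show that this has conditional probability $1-o(1)$.

Consider a test of the third stage, all earlier ones having gone as required. Then $C=Q$. Write $s=|C|$ and $h=h_j$, so that $h\ge\delta T$ and $s-h\le T_0$. We have

$$\mu_j(a\ge ts)\ge q^{s-h}\,\mathbb P(\mathrm{Bin}(h,p)\ge th)\ge\tfrac12n^{-1+3\delta}>\pi.$$

By (4), $F>\lceil ts\rceil$. So, unless (S1) occurs, the test has a winner.

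Let $a_0$ be an integer median of the affinity under $\mu_j$. Again by (4), $F\ge a_0$. Let $R(b)=\mu_j(a=b)/\mu_0(a=b)$. This is the average of $d\mu_j/d\mu_0$ over all neighborhoods of size $b$ in $C$, so it increases with $b$.

By Hoeffding's inequality, the interval $[qs+\theta h/2,\,a_0]$ has $\mu_j$-probability at least $1/3$. Its $\mu_0$-probability is at most $\exp(-\theta^2h^2/(2s))=n^{-\Omega(1)}$, since $h^2/s\ge\delta^2T/2$. Hence $R(a_0)\ge n^{\Omega(1)}$. The probability that another color wins is at most

$$2n\rho\,\mu_0(\text{score}>F)\le2n\rho\,\pi/R(a_0)=n^{-\Omega(1)}.$$

The probability of (S1), or of an unclean winner, is also $n^{-\Omega(1)}$. A union bound over $L$ tests completes the proof. ∎

### 4.5 Short Rounds

Short rounds erode all the blocks at nearly the same rate.

**Lemma 4.5:** *(i) Under $\mathbb P_H$, each $v\in U$ lies in the output of a short, clean, rainbow round with probability $(\sigma+O(\vartheta))/N$.*

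*(ii) For a block $B$, let $X_B$ be the number of its vertices that are output if the round is short, and $0$ otherwise. Then*

$$\mathbb E_HX_B=|B\cap U|\,(\sigma+O(\vartheta))/N+O(n^{-0.6}).$$

**Proof:** (i) Consider a fresh round with the floors ignored. This changes probabilities by at most $2L\exp(-\log^2n)$. By (4), we may restrict attention to short rainbow transcripts with $\mu_0(A)\le2\Lambda/N$.

The *shape* of a transcript is what remains when the touched vertices are renamed $1,2,\dots$ in order. For a given shape, the density depends on the rainbow tuple of names only through $\prod_{v\in U\setminus Q}(1-\mu_{c(v)}(A))$. Here $\mu_{c(v)}(A)=\mu_0(A)$, except for at most $L\bar xN$ vertices, for which it is at most $\rho\mu_0(A)$. So, given the shape, the tuple is uniform among rainbow tuples up to a factor $1+O(L\Lambda\bar x)$.

In a uniform rainbow tuple, a given position holds $v$ with probability $(1+O(L^2\bar x))/N$. Given this, the tuple is unclean with probability at most $n^{-0.7}$. Sum over the output positions, average over shapes, and apply Lemma 4.1.

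(ii) Sum (i) over $v\in B\cap U$. Unclean rounds contribute a further $O(Ln^{-0.7})$. By Lemma 4.2(ii), the probability that color $j$ is touched and the round is not rainbow is

$$O\Big(L^2x_j^2+L^3x_j\sum_ix_i^2\Big)=O(L^3x_j\bar x).$$

So rounds that are not rainbow contribute $O(L^4\bar x\,|B\cap U|/N)$. ∎

## 5 The Whole Run

**Proof of Theorem 2.4:** We proceed in five steps.

**1. Whp no round is spoiled.** Rule (S1) is excluded by Lemmas 4.1 and 4.2(i). Rule (S4) is excluded by Proposition 2.2 and (3).

For (S3), the same two lemmas show that, given the history, a round touches $b$ specified vertices with probability $O((4L\pi)^b)$. The union of two cycles as in (S3) has $b\le11$ nodes and at least $b+1$ edges. The expected number of such subgraphs is therefore at most $n^bn^{-(b+1)+o(1)}$.

For (S2), apply Lemma 4.3 with $x=(d^*)^{-3/2}$. By Lemma 2.5(i), $\Psi=n^{-9/4+o(1)}$. So in each round the probability that any color of share at most $(d^*)^{-3/2}$ reaches $m$ is below $n^{-2}$. This covers all small colors.

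Now suppose the largest share $x=x_j$ exceeds $(d^*)^{-3/2}$, so that $j$ is large. By Lemmas 4.3, 4.4 and 2.5(i), the probability that two colors reach $m$ is at most

$$\frac{\Gamma\varphi(2xT)^2}{x^2}\le x^2\,\mathbb P_H(j\text{ is captured})\le\bar x\log n\cdot\frac{k_j}n\,\mathbb P_H(j\text{ is captured}).$$

The first inequality uses $\log(1/x)/\log\log n\to\infty$. Each color is captured at most once. Hence the expected sum of these bounds over all rounds is at most $\bar x\log n=o(1)$.

**2. Whp (A2) and (A3) hold in every state, including the last.** Given the history, a vertex is touched with probability $n^{-1+o(1)}$ in each round. A binomial tail bound gives (A2).

For (A3), follow $|B\cap U|/\zeta$ until $B$ is captured or the run ends, counting no loss in a round that captures $B$. Its increment is $(|B\cap U|\sigma/N-X_B)/\zeta'$, where $\zeta'$ is the new value of $\zeta$. This increment is $O(L\log n)$. By Lemma 4.5, its conditional mean is $O(|B|\vartheta\log^2n/n+n^{-1/2})$.

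The total drift is thus $O(|B|\vartheta\log^2n+n^{1/2})$. By Azuma's inequality, whp the martingale parts stay below $n^{0.6}$ for all blocks at all times. This gives (A3).

**3. Whp the monitored run agrees with CAST.** Consider the start of a round, a vertex $v\in U$, and an uncaptured large color $j$. At most $Ln^{0.1}$ pairs at $v$ are exposed. The number of edges among the unexposed pairs from $v$ to $U_j$ deviates from its mean by $\gamma N_j/2$ with probability at most $2\exp(n^{0.2}-\gamma^2N_j/2)$, by Hoeffding's inequality and Lemma 4.1(ii). So whp all these sets $U_j$ are typical in all rounds.

By Lemma 3.2, a round that captures $j$ then really outputs $U_j$. Moreover, every short round outputs fewer than $K\log n$ vertices. Otherwise (3) would give a color $j$ with $h_j\ge m$. This color would be large and unique by (S2), and Lemma 3.2 would force the output to be $U_j$. That is impossible, since $N_j>L$.

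Thus whp the monitored run is an initial part of the run of CAST, and it ends only when $N<n/\log n$.

**4. Visible clusters.** Choose $\delta>0$ with $(1-\delta)^3(1+\varepsilon)\ge1+\varepsilon/2$. Put $c=\frac13\log(1+\varepsilon/2)$ and $r_0=\lceil ne^{-cM}\rceil$.

Suppose that at the start of some round the least uncaptured index $j$ is visible. Then $n_j\ge N\ge n/\log n$, so $k_j\ge n/(d^*\log n)$. By (A3), $N\le(1+o(1))\zeta n_j$ in this and all later rounds. Every color $i$ with $k_i\ge(1-\delta)k_j$ is large, and until it is captured its share is at least $(1-\delta)^2(1+\varepsilon)/d^*$.

By Lemmas 4.4 and 2.5(ii), each round captures $i$ with conditional probability at least

$$\varphi((1+\varepsilon/2)T/d^*)/\Gamma\ge e^{2cM}/n.$$

The probability that $i$ survives $r_0$ more rounds of the monitored run is at most $\exp(-e^{cM})$. This is small enough for a union bound over all colors and starting rounds.

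So whp, while visible colors remain, the largest uncaptured size falls by a factor $1-\delta$ every $r_0$ rounds. Within $r_1=O(r_0\log n)$ rounds, either all visible colors are captured or the run ends. During these rounds

$$\zeta\ge1-r_1L\log n/n=1-o(1).$$

By (A3), every color captured in these rounds is recovered.

If the run ends first, then by (A3) the uncaptured large colors have total size at most $(1+o(1))n/\log n$. The small visible colors, if any, have total size at most $n_j\le d^*k_j<n/d^*$, where $j$ is the first of them. This proves (a).

**5. Hidden clusters.** Let $i_0$ be the first hidden index. Then $n_{i_0}\ge\varepsilon n$, and every hidden color has size at most $(1-\varepsilon)n_{i_0}/d^*$. Choose a small $\delta>0$ with $(1+\delta)(1-\varepsilon)/(1-3\delta)\le1-\varepsilon/2$.

Call a state *early* if the hidden colors captured so far have total size at most $\delta n_{i_0}$. In an early state, (A3) gives

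$$N\ge(1-2\delta)\,\zeta\,n_{i_0}. \tag{5}$$

So each large hidden color has share at most $(1-\varepsilon)/((1-3\delta)d^*)$. By Lemmas 4.3 and 2.5(ii), it is captured in the next round with probability at most

$$\Gamma\varphi((1-\varepsilon/2)T/d^*)\le e^{-\Omega(M)}/n.$$

Small colors are never captured. Hence each hidden color is captured from an early state with total probability at most $e^{-\Omega(M)}$. By Markov's inequality, whp the colors so captured have total size at most $\delta n_{i_0}$. Then every state is early, including the last.

At the end $N<n/\log n$, so (5) gives $\zeta=O(1/\log n)$. In particular, the run lasts more than $r_1$ rounds. By Step 4, every visible cluster is recovered.

Finally, fix a vertex $v$ of a hidden cluster and let $Y=\mathbf 1\{v\in U\}/\zeta$. By Lemma 4.5(i), a round multiplies $Y$, in conditional expectation, by at most

$$\frac{1-(\sigma-O(\vartheta))/N}{1-\sigma/N}=1+O(\vartheta\log n/n).$$

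So $\mathbb EY\le1+o(1)$ at the end of the run. Since whp $\zeta=O(1/\log n)$ at that time, $v$ is still in $U$ with probability $o(1)$. Its color is captured with probability $o(1)$.

Therefore $v$ is whp output by a short round, in a cluster of size less than $K\log n$. This estimate is uniform in $v$, and Markov's inequality proves (b). ∎

## 6 Applications to Two Cluster Structures

As in [1], the Jaccard coefficient is the number of pairs that lie together in both the true and the output clustering, divided by the number that lie together in at least one of them. The constants $0<q<t<p<1$ and $\varepsilon\in(0,1)$ remain fixed.

**Corollary 6.1:** *Let there be $d\ge(\log n)^{\omega(1)}$ true clusters of equal size $k\ge\log^2n$. The Jaccard coefficient tends in probability to $1$ if $d\le(1-\varepsilon)d^*$, and to $0$ if $d\ge(1+\varepsilon)d^*$.*

**Proof:** In the first case all clusters are visible. The outputs that recover a cluster account for a $1-o(1)$ fraction of the true pairs, and contain no false pair. The other outputs contain $o(n)$ vertices in all. Each has size $O(k)$ by (3), so together they contain $o(nk)$ pairs.

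In the second case all clusters are hidden, with $\varepsilon/2$ in place of $\varepsilon$. Whp all but $o(n)$ vertices lie in outputs of size $O(\log n)$. So at most $O(n\log n)+o(nk)=o(nk)$ true pairs are kept together. ∎

**Corollary 6.2:** *Let there be one true cluster of size $k\le n/(\log n)^{\omega(1)}$, and $n-k$ singletons. Whp the cluster is recovered if $k\ge(1+\varepsilon)n/d^*$, and shattered if $k\le(1-\varepsilon)n/d^*$.*

**Proof:** The singletons are hidden, so Theorem 2.4(b) applies. ∎

## 7 Discussion

In the regime we have studied, the resolution limit does not depend on the affinity threshold. Formula (1) involves only the clique stage of a round. The later additions and removals finish a takeover that has already begun, but they do not start one often enough to move the limit.

The limit is also relative. Definition 2.3 compares a cluster with the data left after the larger clusters are gone, so a cluster smaller than $n/d^*$ can be visible. On the other hand, unclustered genes stay in the denominator, and enough of them will hide a cluster that CAST would otherwise find.

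Our results are asymptotic, and we have not measured how quickly the limit is approached. They do not cover cluster structures with a cluster holding an inverse polylogarithmic share of the data or more. There our bound on the chance that two colors take over the same round is too weak. They also do not cover thresholds that approach $q$ as $n$ grows, or the post-processing step of [1]. A natural next question is the limit for real-valued similarities, where a single entry can have an unbounded likelihood ratio.
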